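# Optimal Memory Growth for Heavy Hitter Detection in Network Data Streams of Unknown Volume

Claude

*Autonomous unpublished manuscript*

**Abstract**

A traffic monitor knows its alarm threshold in advance, but not how much traffic will arrive. We determine how fast its memory must grow. Consider up to $KT$ unit insertions from a large key space, with $K$ above an absolute constant and free random bits. A key that reaches the threshold may be missed with probability $\delta\le1/4$. A key that stays at least $T$ below it may be reported with probability $\alpha\le1/4$. If $T$ is a fixed fraction of the threshold, or if $\delta=0$, then the optimal number of bits per $T$ items seen so far is
$$\Theta\Big(\log\frac1{\alpha+1/n}+\log\binom{J+L}{J}\Big),\qquad J=\log K,\quad L=\min\{T,\lceil\log(1/\delta)\rceil\},$$
where $n$ is the number of keys. For $\delta=0$, we also obtain the optimal rate for heavy changers and attain it deterministically. The upper bounds combine a prefix tree with Misra–Gries counters. The lower bounds hold for arbitrary randomized one-pass algorithms and rest on a traffic model that is bursty at many time scales.

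## 1. Introduction

Operators watch for keys whose traffic reaches a threshold $\phi$ (heavy hitters) and for keys whose traffic changes by $\phi$ between two epochs (heavy changers). With an error tolerance $T$ and a known volume $U$, a summary with $O(U/T)$ counters suffices [12]. However, the volume is hardest to predict during the attacks and failures that the monitor should detect.

Huang and Lee [8] address this in LD-Sketch by *dynamic expansion*. A bucket that has received about $kT$ units keeps about $k^2$ counters. The errors of successive expansions form a convergent series, so no heavy key is missed at any volume. For a sketch of fixed dimensions, the worst-case memory is then quadratic in the volume. Finding the best possible growth raises two difficulties:

- *Errors accumulate.* Information discarded while the summary was small cannot be recovered. A lower bound must show that the losses at different volumes fall on the same key.

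- *Counters can be compressed.* Sampling shortens counters and hashing shortens keys. A lower bound must therefore count bits, and it must allow an algorithm to encode many keys jointly.

We resolve both difficulties in the model of Section 2, which assumes unit insertions, a large key space, and free random bits. Our contributions are as follows:

- We determine the optimal rate of memory growth for heavy hitter detection, for all error probabilities $\alpha,\delta\in[0,1/4]$ (Theorem 3). The bounds match up to constant factors when $\phi/T$ is constant or $\delta=0$. Otherwise the upper bound has an extra additive term $O(\log(\phi/T))$.

- We prove a lower bound for every expansion schedule (Theorem 2). The memory available during each doubling of the volume dictates an error, and these errors must have a bounded sum. For $\delta=0$, this says that a convergence condition of the kind used in LD-Sketch binds every algorithm.

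- For $\delta=0$, we determine the optimal rate for heavy changers (Theorem 4). We do the same for heavy hitters over several sites when also $\alpha\ge1/n$ (Theorem 5).

For example, fix $\alpha>0$ and $\phi/T$, let the volume range up to $KT$, and suppose $T\ge\log^2K$. A constant miss probability costs $\Theta(\log\log K)$ bits per $T$ items. Zero false negatives cost $\Theta(\log K\log T)$ bits, against $O(\log T)$ when the volume is known.

Section 2 defines the problem. Sections 3 and 4 give the detectors and the lower bounds. Section 5 treats several sites, Section 6 discusses related work, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. Problem Formulation

Table 1 lists the notation. We write $\log$ for the base-2 logarithm and measure entropy in nats.

Table 1: Major notation.

| Notation | Meaning |
|---|---|
| $[n]$ | key domain |
| $S(x)$ | number of occurrences of key $x$ so far |
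| $\phi$, $T=\epsilon\phi$ | threshold and tolerance, integers with $1\le T\le\phi$ |
| $N$, $K=N/T$, $J=\log K$ | largest volume, its ratio to $T$, number of doublings |
| $\alpha$, $\delta$ | false positive and miss probabilities |
| $L$ | $\min\{T,\lceil\log(1/\delta)\rceil\}$, so $L=T$ if $\delta=0$ |
| $s(t)$ | memory at volume $t$ |

### 2.1. Heavy Key Detection with Growing Memory

A detector reads a stream of at most $N$ keys in one pass. It has free access to a random tape and to the number of items read. The stream does not depend on the tape. After any prefix, the detector can be queried about any key $x$.

A *heavy hitter detector* reports $x$ with probability at least $1-\delta$ if $S(x)\ge\phi$, and with probability at most $\alpha$ if $S(x)\le\phi-T$. A *heavy changer detector* reads two epochs of total length at most $N$. It gives the same guarantee for the absolute difference between the two counts of $x$.

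The memory is a binary string. Let $s(t)$ be its largest expected length over all streams of at most $t$ items. The detector has *rate* $R$ if
$$s(t)\le R\max\{1,t/T\}\qquad\text{for all }t\le N.$$

**Standing assumptions.** We assume $\alpha,\delta\in[0,1/4]$, $\phi\le N/2$, $n\ge N^2$, and $K\ge K_0$ for a sufficiently large absolute constant $K_0$. All hidden constants are absolute.

Our bounds use the functions
$$\Psi(a,b)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big),\qquad \psi(\tau)=\Psi(1/\tau,1).$$
For $a,b\ge1$ we have $\Psi(a,b)=\Theta(\log\binom{a+b}a)$. The function $\Psi$ increases in both arguments and is homogeneous of degree one. Hence $\psi$ decreases, and for $C\ge1$,
$$\psi(C\tau)\ge\psi(\tau)/C,\qquad L\psi(L/J)=\Psi(J,L)\ge\log(1+\max\{J,L\}).\tag{1}$$

### 2.2. Counter-based and Sketch-based Techniques

The Misra–Gries algorithm [12] keeps a bounded table of keys with counters. When a new key finds the table full, it drops the item and decrements every counter. Each entry pays for a whole key.

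A Count-Min row [4] stores no keys. With $t/\tau$ buckets and $t$ items, it overestimates by at most $\tau$ in expectation. Its contents take about $t\psi(\tau)$ bits to describe. Thus $\psi(\tau)$ is the cost per item of error $\tau$ in a Count-Min row.

### 2.3. Our Approach: Overview

We divide the stream into phases in which the volume doubles, and give phase $j$ an error budget $\tau_j$. Section 3 builds a detector without false negatives whenever $\sum_j\tau_j\le T$. For constant $\alpha$, it spends $O(\psi(\tau_j))$ bits per item of phase $j$. Section 4 proves the converse inequality. In both directions, allowing misses has the effect of replacing $T$ by $L$.

## 3. Local Detection

### 3.1. Data Structure

A *prefix counter* has an integer capacity $c\ge1$ and a nondecreasing integer table size $w(t)\ge1$. Each key has an infinite sequence of digits, which defines a path from the root of a tree. Every node other than the root holds between $0$ and $c$ items. It is *full* if it holds $c$ items, and *open* if it is neither empty nor full. Only nonempty nodes and their counts are stored.

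The $t$-th item, with key $x$, is processed as follows.

1. Find the first node on the path of $x$ that is not full.
2. If this node is open, or if fewer than $w(t)$ nodes are open, add the item to it.
3. Otherwise, discard the item, remove one item from every open node, and increment a counter $d$.

Let $A(x)$ be the number of items held on the path of $x$. For the analysis, let $F(x)$ be the number of those items that have other keys.

### 3.2. Analysis

**Lemma 1.** *We have $A(x)-F(x)\le S(x)\le A(x)+d$, and $A(x)+d$ never decreases. After $t$ items, at most $t/c+w(t)$ nodes are stored and $d\le\sum_{i\le t}1/(w(i)+1)$. If $c=1$, then $d=0$.*

We first use one prefix counter per phase, with random digits. Let $j_0=\lceil\log T\rceil$. Phase $j_0$ consists of the first $2^{j_0}$ items. Phase $j>j_0$ consists of the items numbered in $(2^{j-1},2^j]$.

**Lemma 2.** *Let $\tau_j>0$ satisfy $\sum_j\tau_j\le T$, and let $0<\beta\le1/2$. One can maintain nondecreasing estimates $\hat S(x)\ge S(x)$ such that $\Pr\{\hat S(x)\ge S(x)+T\}\le\beta$ for each key and time. During phase $j$, the memory is always*
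$$O\Big(\sum_{i=j_0}^{j}2^i\Big(\psi(\tau_i)+\frac{\log(1/\beta)}T\Big)\Big).$$
*The choice $\tau_j=T/(J+2)$ gives rate $O(\log(1/\beta)+\Psi(J,T))$.*

We can also use a single prefix counter on the digits of the keys themselves. An entry then pays for only part of a key.

**Lemma 3.** *A deterministic algorithm of rate $O(\log n+\Psi(J,T))$ provides, for every key $x$, an interval that contains $S(x)$ and has width at most $T-1$.*

When misses are allowed, we run Lemma 2 on a sample and count only the keys that it flags.

**Lemma 4.** *If $400L<T$, there is a heavy hitter detector of rate*
$$O\Big(\log\frac1{\alpha+1/n}+\Psi(J,L)+\log\min\{T,1/\epsilon\}\Big).\tag{2}$$

### 3.3. Parameter Selection

**Theorem 1.** *Under the standing assumptions, there is a heavy hitter detector of rate (2). There is also a deterministic heavy changer detector of rate $O(\log n+\Psi(J,T))$.*

*Proof.* If $400L<T$, use Lemma 4. Otherwise $\Psi(J,T)\le400\Psi(J,L)$. Use Lemma 2 with $\beta=\alpha$ if $\alpha\ge1/n$, and use Lemma 3 if not. Report a key when its upper estimate reaches $\phi$.

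For heavy changers, apply Lemma 3 to each epoch with tolerance $\lceil T/2\rceil$. Report $x$ if its two intervals contain points at distance at least $\phi$. The widths sum to at most $T-1$, so both guarantees hold. □

## 4. Lower Bounds

### 4.1. Motivating Example

Suppose that we cut the stream once and ask what must cross the cut. Bucket counts rounded to multiples of $\tau$ suffice, and they take $O(1)$ bits each on average. For large $\tau$, a single cut therefore misses the factor $\log\tau$ in $\psi(\tau)$.

To recover this factor, we let the rate of each source fluctuate slightly at many nested time scales. Each fluctuation is followed by a short interval that carries no trace of it. To use a fluctuation, an algorithm must remember it through that interval. A typical moment lies in many such intervals, so a small memory forgets most of them. We show that a source can then be active for much of the time without making the observed state too unlikely.

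### 4.2. Analysis

We begin with a standard entropy bound.

**Lemma 5.** *Let $X_1,\dots,X_r$ be independent uniform keys, independent of a random variable $\mathcal H$, and let $H(\Gamma\mid\mathcal H)\le h$. Let $y\in[r]$ and $x\in[n]$ be uniform and independent of everything else. Then $I(X_y;\mathcal H,\Gamma)\le h/r$. For any set $\mathcal Y$ determined by $(\mathcal H,\Gamma)$,*
$$\Pr\{X_y\in\mathcal Y\}\,\ln\frac1{\Pr\{x\in\mathcal Y\}}\le\frac hr+\ln2.$$

The next lemma is the core of the argument. An entry $a_{t,y}=1$ means that source $y$ is active in round $t$.

**Lemma 6.** *For every power of two $M\ge2$ there is an integer $m\le2^{O(M)}$, and for every $r$ there is a random matrix $a\in\{0,1\}^{m\times r}$ with $\mathbb E a_{t,y}\le1/M$, such that the following holds.*

*Let an automaton read the rows of $a$ in order. Its start state and transitions may depend on a random variable $\Omega$ independent of $a$. Suppose its states satisfy $H(\gamma_t\mid\Omega)\le r$ for all $t$. Given $\Omega$, let $P$ be the law of $\gamma_m$, and let $P^{y,\pi}$ be its law when column $y$ is overwritten by $\pi\in\{0,1\}^m$. For $\theta\ge40$, put*
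$$W_y=\sum_\pi e^{\theta|\pi|}\frac{P^{y,\pi}(\gamma_m)}{P(\gamma_m)},$$
*where $|\pi|$ is the number of ones in $\pi$. Then $\Pr\{W_y\ge e^{\theta m/2}\}\ge1/2$ for uniform $y$.*

We apply this to a phase that extends the stream from length $t/2$ to length $t$, where $t\ge2$ is a power of two. Let $\mathcal H$ consist of the tape and the earlier items. The phase is drawn independently from a distribution $P$, and $\Gamma$ is the memory after it.

A *plant* $\pi$ has a weight $\omega_\pi>0$ and a size $k_\pi$. For each key $x$, it specifies a sub-probability measure $P^x_\pi$ on phases that contain at least $k_\pi$ copies of $x$. For a finite family of plants, define
$$W(x)=1+\sum_\pi\omega_\pi\frac{P_\pi^x(\Gamma\mid\mathcal H)}{P(\Gamma\mid\mathcal H)}.$$

**Lemma 7.** *There are constants $\kappa,\lambda,c_0>0$ and $\tau_0>1$ with the following property. Suppose $\tau\notin(1/16,\tau_0)$ and $s(t)+\log t\le c_0t\psi(\tau)$. Then $P$ and the plants can be chosen, independently of the tape, so that*
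$$1+\sum_\pi\omega_\pi\le e^\tau,\qquad 1+\sum_\pi\omega_\pi e^{-\lambda k_\pi}\le e^{\kappa\tau/4}.$$
*Moreover, for an independent uniform key $x$, some function $Y\ge0$ of $(x,\mathcal H,\Gamma)$ satisfies*
$$Y\le\ln W(x),\quad Y\le\max\{1,\tau\},\quad\mathbb E[Y\mid x,\mathcal H]\le\tau,\quad\mathbb EY\ge\kappa\tau.$$

Multiplying the factors $W(x)$ over the phases makes their losses accumulate on one key.

**Theorem 2.** *There is a constant $c_1>0$ such that the following holds under the standing assumptions. Put $u=\lceil T/L\rceil$. Let $\mathcal J$ be a set of integers $j\ge1$ with $u2^j\le N/2$, and let $\tau_j>0$ satisfy $\sum_{j\in\mathcal J}\tau_j\ge L$. For every heavy hitter detector, some $j\in\mathcal J$ has*
$$s(u2^j)+j\ge c_12^j\psi(\tau_j).$$

For $\delta=0$ we have $u=1$ and $L=T$, so Theorem 2 is a converse to Lemma 2.

### 4.3. Optimal Rates

**Theorem 3.** *Under the standing assumptions, every heavy hitter detector has rate*
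$$\Omega\Big(\log\frac1{\alpha+1/n}+\Psi(J,L)\Big).$$
*This rate is attained up to a constant factor if $\epsilon$ is constant or $\delta=0$.*

**Theorem 4.** *Under the standing assumptions, and with $\delta=0$, the optimal rate of heavy changer detection is $\Theta(\log n+\Psi(J,T))$. A deterministic detector attains it.*

Table 2 shows some special cases. The last row recovers, up to constant factors, the bound of Pagh, Segev and Wieder [15] for membership filters of unknown size.

Table 2: Optimal rates for constant $\epsilon$ and $\alpha\ge1/n$.

| Problem | Miss probability | Bits per $T$ items |
|---|---|---|
| Heavy hitters | $1/4$ | $\Theta(\log(1/\alpha)+\log\log K)$ |
| Heavy hitters, $T\ge J$ | $1/K$ | $\Theta(\log(1/\alpha)+\log K)$ |
| Heavy hitters, $T\ge J^2$ | $0$ | $\Theta(\log(1/\alpha)+\log K\log T)$ |
| Heavy changers, $T\ge J^2$ | $0$ | $\Theta(\log n+\log K\log T)$ |
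| Membership, $\phi=T=1$ | $0$ | $\Theta(\log(1/\alpha)+\log\log K)$ |

## 5. Distributed Detection

Suppose that $p$ sites share the random tape and each reads at most $N$ items. They communicate only at query time, when a coordinator receives their memories. The count $S(x)$ is summed over the sites, and each site's rate refers to its own volume.

**Theorem 5.** *Suppose, in addition to the standing assumptions, that $n\ge(pN)^2$, $\alpha\ge1/n$ and $\delta=0$. The optimal common rate for heavy hitter detection is $\Theta(\log(1/\alpha)+\Psi(pJ,T))$.*

*Proof.* Index the phases by pairs (site, $j$). The proof of Lemma 2 only adds the errors of independently hashed phases. It gives the upper bound with budgets $T/(p(J+2))$.

The proof of Theorem 2 also applies to these pairs, taken site by site. The phases remain independent, the answer is determined by the final memories and the tape, and a uniform key occurs with probability at most $pN/n\le1/K$. Append the final $\phi-T$ items at the first site. The calculation for Theorem 3, with budgets $3T/(pJ)$, gives the lower bound. □

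## 6. Related Work

**Expandable summaries.** LD-Sketch [8] supplies our problem: a fixed threshold, no false negatives, and counters that expand with the volume. Pagh, Segev and Wieder [15] settle the membership case and show that an unknown size has an inherent cost. Theirs is the closest earlier lower bound. Sublime [5] expands several frequency sketches at a configurable rate, aiming at sublinear error and memory, and includes a space lower bound. ReSketch [14] supports resizing, merging and partitioning. Manjhi et al. [11] divide an error budget over an aggregation tree. We know of no earlier tight rate for general thresholds and error probabilities.

**Counting lower bounds.** Following Ajtai et al. [2], Wang [17] shows that deterministic approximate counters need logarithmically many bits each. It follows that Misra–Gries is optimal among deterministic estimators at a fixed volume. Those arguments label each state with the counts that can reach it, which does not tolerate misses. Our $W_y$ can be viewed as a likelihood-weighted version of such a label. Nelson and Yu [13] and Aden-Ali et al. [1] treat randomized counters with multiplicative error. Kamath et al. [10] and Indyk et al. [9] prove frequency lower bounds for small and one-sided error, respectively.

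**Data structures.** The prefix counter applies the decrement rule of [12] to the frontier of a tree with bounded node capacities. Such trees come from the q-digest [16], and Gupta et al. [7] exploit the fact that full nodes need no counters. Sampling and hashing are combined with Misra–Gries in [3]. Counting only the keys that pass a filter follows [6].

## 7. Conclusions

We determine the optimal memory growth for heavy hitter detection with a constant relative tolerance, at all error probabilities up to $1/4$. For zero false negatives, our tight bounds cover every tolerance and also heavy changers. We do not determine the rate for heavy changers with $\delta>0$, or whether the last term of (2) can be removed. We have not optimized the constants or the running time.

## Appendix: Proofs

We repeatedly use the fact that a binary string of expected length $s$ has entropy at most $2s+2$.

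### Proof of Lemma 1

Every surviving item of $x$ lies on the path of $x$, and this path has at most one open node. If an item of $x$ triggers a decrement, then its path has no open node. So each decrement destroys at most one item of $x$ and lowers $A(x)$ by at most one. This gives the inequalities and the monotonicity.

At most $t/c$ nodes are full and at most $w(t)$ are open. A decrement at time $t'$ destroys $w(t')+1$ items. Charge $1/(w(t')+1)$ to each of them. Item $i$ is charged at most once, and by at most $1/(w(i)+1)$. If $c=1$, no node is ever open. □

### Proof of Lemma 2

The idea is to give the collision error of each phase an exponential tail. Put $\lambda=4\ln(1/\beta)/T$. In phase $j$, use
$$c_j=\lceil\tau_j/4\rceil,\qquad w_j=\lceil2^j/c_j\rceil,\qquad B_j=\lceil8c_je^{\lambda c_j}/\tau_j\rceil.$$
The first digit of each key is uniform in $[w_jB_j]$, and the later digits are uniform in $[B_j]$. All digits are independent. Let $\hat S(x)=\sum_j(A_j(x)+d_j)$. By Lemma 1, this is nondecreasing and at least $S(x)$. Also $d_j\le c_j-1$.

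Let $h_j$ be the largest $h\ge1$ such that at least $c_j$ items of other keys in phase $j$ share their first $h$ digits with $x$. Put $h_j=0$ if there is no such $h$. Markov's inequality gives $\Pr\{h_j\ge h\}\le B_j^{-h}$. Since $F_j(x)\le c_jh_j+c_j-1$,
$$\hat S(x)-S(x)<\sum_jc_jh_j+T/2.$$
We have $e^{\lambda c_j}/B_j\le\tau_j/(8c_j)\le1/2$, so
$$\mathbb Ee^{\lambda c_jh_j}\le1+\lambda c_j\sum_{h\ge1}(e^{\lambda c_j}/B_j)^h\le1+\lambda\tau_j/4.$$
By independence, $\Pr\{\sum_jc_jh_j\ge T/2\}\le e^{-\lambda T/4}=\beta$.

Phase $j$ stores at most $2w_j$ nodes. The children of the root form a subset of $[w_jB_j]$, which takes $O(w_j\log B_j)$ bits. The shape, the other digits and the counts take $O(w_j\log(B_jc_j))$ bits. Considering $\tau_j\le4$ and $\tau_j>4$ separately, this is $O(2^j(\psi(\tau_j)+\lambda))$. There are at most $J+2$ phases, which gives the last claim. □

### Proof of Lemma 3

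Put $q=\min\{T,\lceil J\rceil\}$. Write each key with $q$ digits in base $\lceil n^{1/q}\rceil$, followed by zeros. Use $c=\max\{1,\lfloor T/(6J)\rfloor\}$ and $w(t)=\lceil t/c\rceil$.

Distinct keys share at most $q-1$ nodes. Hence
$$A(x)-c(q-1)\le S(x)\le A(x)+d.$$
If $c=1$, the width is $q-1\le T-1$. Otherwise $c\ge T/(12J)$, and
$$d\le c\ln(1+N/c)\le c\ln(1+12JK)\le4cJ.$$
The width is then an integer that is at most $5cJ<T$.

Each node takes $O((\log n)/q+\log2c)$ bits, and there are $O(T/c)$ nodes per $T$ items. Since $T/c=O(q)$ and $J\le\log n$, the rate is
$$O(\log n+J\log(2+T/J))=O(\log n+\Psi(J,T)).\qquad\square$$

### Proof of Lemma 4

The detector has a filter followed by a counting step. Here $L=\lceil\log(1/\delta)\rceil$. Assume first that $\alpha\ge1/n$. For a large constant $C$, put
$$p_1=\frac{400L}T,\qquad p_2=\min\Big\{1,\frac{C\log(1/(\alpha\delta))}{\epsilon T}\Big\},\qquad\mu=p_2T\ge2.$$

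*Filter.* Sample each item with probability $p_1$. Feed the first $\lceil800KL\rceil$ samples to Lemma 2, with tolerance $25L$, equal budgets, and $\beta=1/\mu$. A key is *flagged* once its estimate reaches $50L$. The filter has rate $O(\Psi(J,L)+\log\mu)$.

*Counting.* Independently, mark each item with probability $p_2$. Keep a marked item if its key is flagged after the filter update. Divide the stream into periods that end at times $2^jT$, for $j\ge0$. In period $j$, hash the kept keys to a range of size $\lceil4(J+2)2^j\mu/\alpha\rceil$ and store the resulting multiset. To estimate $S(x)$, add the multiplicities of its hash values and divide by $p_2$. Report $x$ if the result is at least $\phi-T/2$.

*False positives.* With probability at least $1-\alpha/4$, no marked item of another key collides with $x$. If $S(x)\le\phi-T$, a report then requires a sampling deviation of $T/2$. By Bernstein's inequality, this has probability $\exp(-\Omega(p_2\epsilon T))\le\alpha/2$ if $p_2<1$. It is impossible if $p_2=1$.

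*Misses.* By Chernoff bounds, the filter exceeds its sample limit with probability at most $\delta/4$. The first $\lceil T/4\rceil$ copies of $x$ yield fewer than $50L$ samples with probability at most $\delta/4$. Outside these events, $x$ is flagged from its $\lceil T/4\rceil$-th copy on. If $S(x)\ge\phi$, a miss then requires a deviation of $T/4$ among the copies numbered $\lceil T/4\rceil,\dots,\phi$. This has probability at most $\delta/2$.

*Memory.* By time $t$, the expected number of keys with at least $25L$ filter samples is at most $16t/T$. Any other key is flagged at a given time with probability at most $1/\mu$. Such keys contribute at most $tp_2/\mu=t/T$ kept items in expectation. So period $j$ has, in expectation, at most $17\cdot2^j$ distinct values and $2^j\mu$ items.

A multiset with $v$ distinct values from a range of size $B$, and with $z$ items, takes $O(1+v\log(eB/v)+v\log(1+z/v))$ bits. This expression is concave and increasing in $(v,z)$ for $v\le B$. By Jensen's inequality, the counting step has rate $O(\log(J\mu/\alpha))$. The definition of $\mu$ and (1) now give (2).

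If $\alpha<1/n$, take $p_2=1$ and store the keys without hashing. There are then no false positives, and the rate is $O(\Psi(J,L)+\log n)$. □

### Proof of Lemma 5

Independence gives $\sum_iI(X_i;\mathcal H,\Gamma)\le H(\Gamma\mid\mathcal H)\le h$. Revealing $y$ can only increase the information about $X_y$, which proves the first claim. Now apply data processing to membership in $\mathcal Y$. The relative entropy of Bernoulli($a$) with respect to Bernoulli($b$) is at least $a\ln(1/b)-\ln2$. □

### Proof of Lemma 6

We define a bounded potential on a tree of time intervals. It equals one in the rounds where a source is active. We then show that little of it is lost on the way to the root.

*Step 1: The matrix.* The rounds are the leaves of an ordered tree. Its levels are divided into stages $i=\log M,\dots,1$, from the root down. Put
$$\nu_i=M/2^i,\qquad b_i=10^4i^4,\qquad\eta_i=\frac1{2b_i\lceil\sqrt{\nu_i}\rceil},\qquad\Delta_i=\frac{b_i}{4\eta_i^2}\le4b_i^3\nu_i.$$
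Stage $i$ has $\Delta_i$ levels. Each node in these levels has $b_i^2$ children, divided into $b_i$ consecutive *groups* of size $b_i$. The last child of a group is its *guard*. The number $m$ of leaves satisfies $\log m=\sum_i2\Delta_i\log b_i=O(M)$.

Give each group $G$ and source $y$ an independent uniform sign $\sigma_{G,y}$. All sources are *alive* at the root. At the top of a stage, a source has value $z=1/2$ if it is alive, and $z=0$ otherwise. For a group $G$ below a node with value $z$, let $\xi=\eta_i\sigma_{G,y}$ if $0<z<1$, and let $\xi=0$ otherwise. The guard inherits $z$, and the other children in $G$ receive $z+\xi$. At the bottom of the stage, the source is alive exactly when its value is $1$. Put $a_{t,y}=1$ if $y$ is alive at leaf $t$.

Along a uniform path through a stage, the value of an alive source is a symmetric martingale in $[0,1]$. Its total variance is at most $1/4$, and each step enters a guard with probability $1/b_i$. Summing over the levels of the stage,
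$$\sum\mathbb E[\xi^2\mid\text{alive at the top}]\le1/2.\tag{3}$$
So the final value lies in $(0,1)$ with probability at most $1/(2\Delta_i\eta_i^2)=2/b_i$. By symmetry, the source survives the stage with probability between $(1-2/b_i)/2$ and $1/2$. Thus, for a uniform leaf $t$,
$$M\,\mathbb Ea_{t,y}\ge1-\sum_i2/b_i.\tag{4}$$
The upper bound $1/2$ holds along every fixed path, so $\mathbb Ea_{t,y}\le1/M$ for every $t$.

*Step 2: The potential.* Call nodes and groups *blocks*. The *parts* of a node are its groups, and the parts of a group are its children. Let $|I|$ be the number of rounds in block $I$, and let $\gamma_I$ be the state at its end. Let $\mathcal F_I$ consist of $\Omega$ and the signs of all groups that strictly contain $I$ or end before $I$ begins.

Define $W_y(I)$ as in the statement, with overwriting confined to $I$ and with the laws of $\gamma_I$ conditioned on $\mathcal F_I$. It depends only on $\Omega$, the states at the two ends of $I$, and the values of the sources at $I$. For a group, these are the values at its parent node.

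Given the values at the parts of $I$, the parts use independent signs. The transition kernel of $I$ is therefore the composition of their kernels, averaged over the signs of $I$ if $I$ is a group. The same holds after overwriting. Expanding the product cancels the denominators, and yields
$$\mathbb E\Big[\prod_{I'\text{ part of }I}W_y(I')\ \Big|\ \mathcal F_I,\gamma_I\Big]\le W_y(I).\tag{5}$$
This is an inequality because an overwritten run may visit states that otherwise have probability zero. At a leaf, $W_y\ge e^{\theta a_{t,y}}$. Hence $W_y(I)\ge1$ for every block.

Choose a uniform source $y$ and a uniform leaf. Let $I_0\supset I_1\supset\cdots$ be the blocks that contain the leaf, and put
$$\Phi_k=\min\Big\{1,\frac{\ln W_y(I_k)}{\theta|I_k|}\Big\}\in[0,1].$$
Let $\bar\Phi_k$ be the average of this potential over the parts of $I_k$. Write $g_k=\Phi_{k+1}-\bar\Phi_k$ and $\zeta_k=(\bar\Phi_k-\Phi_k)^+$. By concavity,
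$$\zeta_k\le\frac{(\ln\Lambda)^+}{\theta|I_k|},\qquad\text{where }\Lambda=\frac{\prod_{I'}W_y(I')}{W_y(I_k)}.$$
Since $(\ln\Lambda)^+\le\Lambda$, (5) gives $\mathbb E[\zeta_k\mid y,I_k,\mathcal F_{I_k}]\le1/(\theta|I_k|)$. Over the whole path, these bounds sum to at most $1/\theta$.

*Step 3: Most signs are forgotten.* Let $\iota(G)=I(\sigma_G;\gamma_G\mid\mathcal F_G)$. Fix a round $t$. Let $\mathcal D_t$ consist of the signs of the groups that contain $t$ outside their guards. Guards come last in their groups, so every later row is determined by $\mathcal D_t$ and by the signs of groups that begin after $t$.

If $t$ lies in the guard of $G$, then $\mathcal D_t$ does not include $\sigma_G$. Data processing gives
$$\iota(G)\le I(\sigma_G;\gamma_t\mid\mathcal F_G,\mathcal D_t).$$
The groups whose guards contain $t$ are nested. For each of them, $\mathcal F_G$ includes the conditioning and the signs of the larger ones. By the chain rule, the right-hand sides sum to at most $H(\gamma_t\mid\Omega)\le r$. A guard occupies a fraction $1/b_i$ of its group. Averaging over $t$, the groups of stage $i$ on our random path satisfy
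$$\sum\mathbb E\,\iota(G)\le b_ir.\tag{6}$$

*Step 4: One stage.* Fix stage $i$ and drop the subscript from its parameters. Write
$$\hat{\mathbb E}[\cdot]=\nu\,\mathbb E[\mathbf 1\{y\text{ is alive at the top of the stage}\}\,\cdot\,].$$
Then $\hat{\mathbb E}1\le1$. All sums in this step range over the stage. We need three estimates.

First, $\hat{\mathbb E}g_k^2=\hat{\mathbb E}(1-\Phi_{k+1})^2-\hat{\mathbb E}(1-\bar\Phi_k)^2$, and $(1-\bar\Phi_k)^2\ge(1-\Phi_k)^2-2\zeta_k$. Telescoping gives $\sum\hat{\mathbb E}g_k^2\le2$.

Second, let $Z$ be the value of $y$ at the bottom of the stage. For a node $v$, let $\rho_v$ be the average of $Z$ below $v$, minus the value at $v$. Then
$$\rho_v=\frac{1-1/b}b\sum_G\xi_G+\frac1{b^2}\sum_{v'}\rho_{v'},$$
where $G$ and $v'$ range over the groups and children of $v$. These terms are orthogonal. At level $\ell$ of the path, this gives $\hat{\mathbb E}\rho_\ell^2\le\hat{\mathbb E}\xi_\ell^2/b+\hat{\mathbb E}\rho_{\ell+1}^2/b^2$. By (3), $\sum\hat{\mathbb E}\rho_\ell^2\le1/b$.

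Third, for each group and source let $\hat\xi=\mathbb E[\xi\mid\mathcal F_G,\gamma_G]$. Pinsker's inequality and the independence of the signs give
$$\sum_y\mathbb E\big(\mathbb E[\sigma_{G,y}\mid\mathcal F_G,\gamma_G]\big)^2\le2\iota(G).$$
By (6), $\sum\hat{\mathbb E}\hat\xi^2\le2\nu\eta^2b\le1/(2b)$.

Now consider consecutive blocks $I_k=v$, $I_{k+1}=G$ and $I_{k+2}=v'$, and let $z$ be the value at $v$. The average of $Z$ below $v'$ is $z+\xi\mathbf 1\{v'\text{ is not a guard}\}+\rho_{v'}$. Each $g$ has mean zero over the parts of its block, so
$$\hat{\mathbb E}[Zg_k]=\hat{\mathbb E}\big[((1-1/b)\xi+\rho_{v'})g_k\big],$$
$$\hat{\mathbb E}[Zg_{k+1}]=\hat{\mathbb E}\big[(\rho_{v'}-\xi\mathbf 1\{v'\text{ is a guard}\})g_{k+1}\big].$$
In the first identity we may replace $\xi$ by $\hat\xi$. Indeed, $g_k$ depends only on $\Omega$, the values at $v$, and the states at the boundaries of the groups of $v$. These are determined by $\mathcal F_G$, $\gamma_G$ and the signs of groups that begin after $G$ ends. Those signs are independent of $(\mathcal F_G,\sigma_G,\gamma_G)$. In the second identity, the guard terms have total second moment at most $1/(2b)$ by (3).

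The Cauchy–Schwarz inequality now gives
$$\sum\hat{\mathbb E}[Zg_k]\le\sqrt2\big(\sqrt{2/b}+\sqrt{1/b}\big)\le4/\sqrt b.$$
We also have $\Phi_{\rm bottom}\le\Phi_{\rm top}+\sum g_k+\sum\zeta_k$ and
$$\hat{\mathbb E}[Z\Phi_{\rm top}]=\hat{\mathbb E}[(1/2+\rho_{\rm top})\Phi_{\rm top}]\le\tfrac12\hat{\mathbb E}\Phi_{\rm top}+1/\sqrt b.$$
Since $\mathbf 1\{Z=1\}\le Z\le1$,
$$2\hat{\mathbb E}[\mathbf 1\{Z=1\}\Phi_{\rm bottom}]\le\hat{\mathbb E}\Phi_{\rm top}+10/\sqrt b+2\sum\hat{\mathbb E}\zeta_k.\tag{7}$$

*Step 5: All stages.* The left side of (7) is the quantity $\hat{\mathbb E}\Phi_{\rm top}$ of the next stage. For the last stage it equals $M\,\mathbb Ea_{t,y}$, because the potential is one at an active leaf. Summing (7) and using (4),
$$\mathbb E\Phi_0\ge1-\sum_i\Big(\frac2{b_i}+\frac{10}{\sqrt{b_i}}\Big)-\frac2\theta\ge\frac34.$$
As $\Phi_0\le1$, it follows that $\Pr\{\Phi_0\ge1/2\}\ge1/2$. □

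### Proof of Lemma 7

Take $\kappa=e^{-10}$ and $\lambda=\ln(4/\kappa)$. We choose $\tau_0$ sufficiently large, and then $c_0$ sufficiently small.

*Case $\tau\le1/16$.* Let the phase consist of $t/2$ independent uniform keys. There is one plant, of weight $\tau$ and size $1$. It puts $x$ at a uniform position. The bounds on the weights are immediate.

Write $W(x)=1+\tau\ell$, where $\ell$ is the likelihood ratio. With $x$ uniform, the planted law of $(x,\mathcal H,\Gamma)$ is the law of $(X_y,\mathcal H,\Gamma)$ in Lemma 5. Under this law, $\ln\ell$ has mean at most
$$2(2s(t)+2)/t=O(c_0\ln(1/\tau)).$$
Its negative part has mean at most $1/e$. By Markov's inequality, $\ell\le1/\tau$ with planted probability at least $1/2$.

Put $Y=\frac12\min\{1,\tau\ell\}\le\ln W(x)$. Then $\mathbb E[Y\mid x,\mathcal H]\le\tau$, and $\mathbb EY\ge\frac\tau2\mathbb E[\ell\,\mathbf 1\{\ell\le1/\tau\}]\ge\tau/4$.

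*Case $\tau\ge\tau_0$.* Choose $M=\Theta(\log\tau)$ in Lemma 6 so that $m\le\sqrt\tau$. Put
$$\theta=\lfloor\tau/(2m)\rfloor,\qquad r=\lfloor tM/(8\tau)\rfloor.$$
Then $\theta\ge40$ and $\tau/4\le\theta m\le\tau/2$. Since $\psi(\tau)=O((\log\tau)/\tau)$, the hypothesis gives $r\ge5(s(t)+\log t)$.

Draw independent uniform keys $X_1,\dots,X_r$. In each round, every active source $y$ sends $\theta$ copies of $X_y$, in order of $y$. If the total would exceed $t/2$, stop sending and declare an overflow. Finally, pad the phase to length $t/2$ with key $0$. The expected number of generated items is at most $rm\theta/M\le t/16$. So an overflow has probability at most $1/8$.

Take $\Omega=(\mathcal H,X_1,\dots,X_r)$. The automaton's state consists of the memory, the number of items sent, and the overflow flag. Its entropy is at most $r$, so Lemma 6 applies.

For $\pi\in\{0,1\}^m$, define $P_\pi^x$ as follows. Choose $y$ uniformly, set $X_y=x$, overwrite column $y$ by $\pi$, and discard the outcomes that overflow. This plant has size $\theta|\pi|$, and we give it weight $e^{\theta|\pi|}$. The bounds on the weights follow from
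$$1+(1+e^\theta)^m\le e^\tau,\qquad1+2^m\le e^{\kappa\tau/4}.$$

Let $\mathcal G$ be the event of no overflow. Given the tape, both $\mathcal G$ and $\Gamma$ are determined by the final state of the automaton. For a key $x$ and a memory value $g$ of positive probability, the definitions give
$$\mathbb E\big[W_y\mathbf 1\{\mathcal G,X_y=x,\Gamma=g\}\mid\mathcal H\big]\le\frac1n\sum_\pi e^{\theta|\pi|}P_\pi^x(g\mid\mathcal H).$$
Divide by the value of $W(x)$ at $g$, and sum over $x$ and $g$. This shows that $\mathbb E[W_y\mathbf 1_{\mathcal G}/W(X_y)]\le1$. Hence, with probability at least $1/2-1/8-1/8=1/4$,
$$W(X_y)\ge e^{\theta m/2}/8\ge e^{\tau/10}.$$

Apply Lemma 5 with $h=r$ and $\mathcal Y=\{x:W(x)\ge e^{\tau/10}\}$. An independent uniform key lies in $\mathcal Y$ with probability at least $e^{-4(1+\ln2)}\ge e^{-7}$. The variable $Y=(\tau/10)\mathbf 1\{x\in\mathcal Y\}$ has the required properties. □

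### Proof of Theorem 2

The idea is to plant the same key in many phases and compare with a stream that does not contain it.

Since $\psi$ decreases, we may assume $\sum_j\tau_j=L$. Let $C_1$ be a large constant and put $C_2=16\tau_0C_1$. Multiply each $\tau_j$ by $C_2$, and lower it to $1/16$ if the result lies in $(1/16,\tau_0)$. The new values $\tau_j'$ have sum $\Sigma\in[C_1L,C_2L]$. By (1), $\psi(\tau_j')\ge\psi(\tau_j)/C_2$.

Take the majority of a constant number of independent copies of the detector. This changes the memory to $O(s+1)$. As $K_0$ is large, the new error probabilities can be made to satisfy
$$\alpha'+N/n\le\kappa^2/16,\qquad\delta'\le e^{-C_2L}\le e^{-\Sigma}.$$
Treat $u$ consecutive copies of a key as one item. If the theorem fails for a sufficiently small $c_1$, then Lemma 7 applies to each $j\in\mathcal J$, with $t=2^j$ and $\tau=\tau_j'$.

Draw these phases independently, and fill the gaps before and between them with key $0$. Choose a uniform key $x$, append $\phi-T$ single copies of it, and query it. The total length is at most $N$. Let $\mathcal N$ be the event that $x$ is not reported. The key occurs before the appended copies with probability at most $N/n$. So $\Pr\{\mathcal N\}\ge1-\kappa^2/16$.

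Lemma 7 gives $\mathbb E\sum_jY_j\ge\kappa\Sigma$ and
$$\mathbb E\Big(\sum_jY_j\Big)^2\le\sum_j\tau_j'\max\{1,\tau_j'\}+2\sum_{i<j}\tau_i'\tau_j'\le2\Sigma^2.$$
By the Paley–Zygmund inequality, $\sum_jY_j\ge\kappa\Sigma/2$ with probability at least $\kappa^2/8$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal N}\prod_jW_j(x)\Big]\ge\frac{\kappa^2}{16}e^{\kappa\Sigma/2}.\tag{8}$$

Expand the product. Each term selects, in every phase, either a plant or the original distribution. Given the tape, the memories at the ends of the phases form a Markov chain. The term is thus at most its product of weights times the measure of $\mathcal N$ under the selected stream measure. That stream measure does not depend on the tape.

If the selected sizes sum to at least $L$, then $x$ occurs at least $uL+\phi-T\ge\phi$ times. These terms contribute at most $\delta'e^\Sigma\le1$. The remaining terms have total weight at most
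$$e^{\lambda L}\prod_j\Big(1+\sum_\pi\omega_\pi e^{-\lambda k_\pi}\Big)\le e^{\lambda L+\kappa\Sigma/4}.$$
Since $\Sigma\ge C_1L$, this contradicts (8) when $C_1$ is large. □

### Proof of Theorem 3

At least $J/3$ integers $j$ satisfy $\sqrt K\,T\le u2^j\le N/2$. Apply Theorem 2 to them with $\tau_j=3L/J$. We have $T/L\le u\le2T/L$. By (1), some $t=u2^j$ satisfies
$$s(t)+\log(t/T)+\log L\ge\frac{c_1}6\cdot\frac tT\,\Psi(J,L).$$
As $t/T\ge\sqrt{K_0}$, the two logarithms are at most half of the right side. So the rate is $\Omega(\Psi(J,L))$.

Next, feed the detector $T$ copies of a uniform key $X$. Let $\mathcal Y$ be the set of keys $x$ that it would report after $\phi-T$ further copies of $x$. Then $\Pr\{X\in\mathcal Y\}\ge3/4$. An independent uniform key lies in $\mathcal Y$ with probability at most $\alpha+1/n$. Lemma 5 with $r=1$ gives
$$s(T)\ge\Omega\Big(\log\frac1{\alpha+1/n}\Big)-O(1).$$
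Together, the two bounds prove the first claim. Theorem 1 gives the second, because the last term of (2) is $O(\Psi(J,L))$ if $\epsilon$ is constant or $\delta=0$. □

### Proof of Theorem 4

Theorem 1 gives the upper bound. With an empty first epoch, a heavy changer detector detects heavy hitters. Theorem 3 therefore gives rate $\Omega(\Psi(J,T))$.

For the remaining term, let the first epoch consist of $T$ copies of a uniform key $X$. Let the second consist of $\phi$ copies of $X$. The change is $\phi-T$, so $X$ is reported with probability at most $1/4$.

There are finitely many streams and $\delta=0$. Hence, for almost every tape, no stream produces a miss. Given the tape, let $\mathcal Y$ be the set of keys that occur in every first epoch of length $T$ leading to the observed memory. If $X\notin\mathcal Y$, then that memory is consistent with a change of $\phi$, and $X$ must be reported. So $\Pr\{X\in\mathcal Y\}\ge3/4$. Also $\mathcal Y\subseteq\{X\}$, so an independent uniform key lies in $\mathcal Y$ with probability at most $1/n$. Lemma 5 gives $s(T)=\Omega(\log n)$. □
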